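\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
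\newcommand{\cT}{\mathcal{T}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf A Weyl Law for the Number of Interior Controls of a Refined Stochastic Plate Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear stochastic differential equation with constant coefficients can be exactly controllable only if the control in its diffusion term has full rank. The known exact controllability result for the refined stochastic plate equation accordingly uses two unrestricted, infinite-dimensional interior controls. We prove that, in the energy space and with two controls on the whole boundary, the interior controls can be confined to subspaces which are finite-dimensional at every time $t<T$ and independent of the initial state and the target. We also determine how fast their dimensions must grow as $t\to T$. Dimensions at most $(\alpha+o(1))N(T-t)$ and $(\beta+o(1))N(T-t)$ can be achieved if and only if $\alpha\ge 2^{-n}$, $\beta\ge 2^{-n}$ and $\alpha+\beta\ge2$. Here $N(\tau)$ is an explicit phase-space volume, equal to $|G|^2/(4\pi\tau)^n$ for a convex plate $G\subset\R^n$. The result holds for every $T>0$, every bounded $C^4$ domain, and all bounded adapted coefficients with a few bounded spatial derivatives.
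\end{abstract}

\section{Introduction}

Fix $T>0$. Throughout, $W(\cdot)$ is a real standard Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, $\{\mathcal F_t\}_{t\ge0}$ is its augmented natural filtration, and $\F$ is the progressive $\sigma$-field. For a Banach space $H$, the spaces $L^2_{\mathcal F_t}(\Omega;H)$, $L^2_\F(0,T;H)$, $L^\infty_\F(0,T;H)$ and $C_\F([0,T];L^2(\Omega;H))$ are those of \cite[Section 2.6]{LZbook}. The last one consists of the adapted, mean-square continuous processes.

Let $G\subset\R^n$, $n\ge1$, be a bounded domain whose boundary $\Gamma$ is of class $C^4$, with outer unit normal $\nu$. Put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. We study the refined stochastic plate equation
\begin{equation}\label{eq.plate}
\left\{
\begin{alignedat}{2}
&dy=\hat y\,dt+(a_3y+f)\,dW(t)&&\quad\text{in }Q,\\
&d\hat y+\Delta^2y\,dt=(a_1y+a_2\cdot\nabla y+a_5g)\,dt+(a_4y+g)\,dW(t)&&\quad\text{in }Q,\\
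&y=h_1,\quad \partial_\nu y=h_2&&\quad\text{on }\Sigma,\\
&(y(0),\hat y(0))=Y_0&&\quad\text{in }G,
\end{alignedat}\right.
\end{equation}
with interior controls $f,g$ and boundary controls $h_1,h_2$. All these functions are real, and we always assume that
\begin{equation}\label{eq.coef}
\begin{gathered}
a_1,a_4\in L^\infty_\F(0,T;W^{1,\infty}(G)),\qquad a_2\in L^\infty_\F(0,T;W^{2,\infty}(G;\R^n)),\\
a_3\in L^\infty_\F(0,T;W^{2,\infty}(G)),\qquad a_5\in L^\infty_\F(0,T;W^{3,\infty}(G)).
\end{gathered}
\end{equation}

L\"u and Wang \cite{LW} proved that \eqref{eq.plate} is exactly controllable in $H^{-1}(G)\times(H^3(G)\cap H^2_0(G))^*$ when $(f,g)$ may take any value in that space. They also showed that neither interior control can be switched off on an open subset of $G$, provided that $a_3$ and $a_4$ are continuous in time. This agrees with Peng's theorem \cite{Peng} for linear stochastic differential equations with constant coefficients, by which exact controllability forces the diffusion control matrix to be onto. One would therefore expect that \eqref{eq.plate} needs infinitely many scalar inputs in its diffusion terms at all times close to $T$. We show that this is not so for states of finite energy, and we count the inputs that are needed.

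The state space will be the energy space
\[
\cH=H^2(G)\times L^2(G).
\]
For this reason \eqref{eq.coef} asks for one more derivative of $a_3$ than \cite{LW} does; the other assumptions are the same. For $Y=(y,\hat y)$ and $F=(f,g)$, write
\[
\cA Y=(\hat y,-\Delta^2y),\quad \cB Y=(0,a_1y+a_2\cdot\nabla y),\quad \cC Y=(a_3y,a_4y),\quad \cD F=(0,a_5g).
\]
No boundary condition is attached to $\cA$. It is a bounded operator from $\cH$ to $L^2(G)\times H^{-2}(G)$.

\begin{definition}\label{def.sol}
Let $Y_0\in\cH$ and $F\in L^2_\F(0,T;\cH)$. A process $Y\in C_\F([0,T];L^2(\Omega;\cH))$ is a \emph{finite energy solution} to \eqref{eq.plate} if the traces of $y$ and $\partial_\nu y$ are $h_1$ and $h_2$ and if, for each $t\in[0,T]$, almost surely,
\begin{equation}\label{eq.sol}
Y(t)=Y_0+\int_0^t(\cA Y+\cB Y+\cD F)\,ds+\int_0^t(\cC Y+F)\,dW(s)\quad\text{in }L^2(G)\times H^{-2}(G).
\end{equation}
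\end{definition}

Given the initial state and the four controls, there is at most one such solution, because the difference of two is a weak solution of the homogeneous clamped problem in $H^2_0(G)\times L^2(G)$.

\begin{definition}\label{def.control}
An \emph{actuator family} is a pair of closed subspaces $V_1(t,\omega)\subset H^2(G)$ and $V_2(t,\omega)\subset L^2(G)$, defined for $(t,\omega)\in[0,T)\times\Omega$, whose orthogonal projections are strongly $\F$-measurable. The system \eqref{eq.plate} is \emph{exactly controllable with $(V_1,V_2)$} if, for all $Y_0\in\cH$ and $Y_1\in L^2_{\mathcal F_T}(\Omega;\cH)$, there are controls $(f,g,h_1,h_2)$ with
\[
f(t,\omega)\in V_1(t,\omega),\qquad g(t,\omega)\in V_2(t,\omega)\qquad\text{for a.e. }(t,\omega),
\]
for which \eqref{eq.plate} has a finite energy solution satisfying $Y(T)=Y_1$ almost surely.
\end{definition}

\begin{remark}
The subspaces are fixed before $Y_0$ and $Y_1$ are given, so $\dim V_1(t)$ and $\dim V_2(t)$ count the scalar interior inputs available at time $t$. That the controlled state stays in $\cH$ is part of the requirement; it is not automatic for arbitrary boundary data. It implies
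\[
(h_1,h_2)\in C_\F\big([0,T];L^2(\Omega;H^{3/2}(\Gamma)\times H^{1/2}(\Gamma))\big).
\]
Controls more regular than those of \cite{LW} were asked for in \cite[Remark 1.2]{LW}, and our results provide them for data of finite energy. We do not claim that finite-dimensional interior controls reach the rougher targets considered there.
\end{remark}

Let $[x,x']$ denote the segment joining $x$ to $x'$. With $|\cdot|$ the Lebesgue measure, set
\begin{equation}\label{eq.N}
\sS=\{(x,v)\in\R^{2n}:[x,x+v]\subset G\},\qquad N(\tau)=\frac{|\sS|}{(4\pi\tau)^n}\quad(\tau>0).
\end{equation}
Thus $|\sS|$ is the measure of the set of pairs of points that see each other in $G$. If $G$ is convex, then $|\sS|=|G|^2$. Our main result reads as follows.

\begin{theorem}\label{thm.main}
Assume \eqref{eq.coef}, and let $T>0$ and $\alpha,\beta\in[0,\infty)$. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
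\item The system \eqref{eq.plate} is exactly controllable with some actuator family satisfying
\[
\limsup_{t\uparrow T}\frac{\dim V_1(t)}{N(T-t)}\le\alpha,\qquad
\limsup_{t\uparrow T}\frac{\dim V_2(t)}{N(T-t)}\le\beta\qquad\text{almost surely}.
\]
\item One has
\begin{equation}\label{eq.region}
\alpha\ge2^{-n},\qquad\beta\ge2^{-n},\qquad\alpha+\beta\ge2.
\end{equation}
\end{enumerate}
When \eqref{eq.region} holds, the family in {\rm(i)} can be chosen deterministic and piecewise constant on $[0,T)$, with $V_1(t)$ and $V_2(t)$ finite-dimensional subspaces of $C^\infty(\overline G)$ for every $t<T$.
\end{theorem}

\begin{remark}
For the beam $G=(0,1)$ the boundary controls are four scalar processes, so the whole system is driven by finitely many scalar inputs at each time $t<T$. To leading order, the least total number of interior inputs is $1/(2\pi(T-t))$. Each of $f$ and $g$ must receive at least a quarter of them, and the other half may be shared at will.
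\end{remark}

\begin{remark}
The region \eqref{eq.region} can be understood as follows. The information $dW(t)$ arrives when a time $\tau=T-t$ is left. A wave of frequency $k$ travels with velocity $2k$, so the boundary controls can act on it in time unless $(x,2\tau k)\in\sS$. About $N(\tau)$ complex amplitudes are out of their reach, which gives $\alpha+\beta\ge2$. A change of the displacement alone, or of the velocity alone, launches the waves $k$ and $-k$ together. If one of the two reaches $\Gamma$ in time, it can be absorbed there, and then either $f$ or $g$ can be used to produce the other. If neither does, both controls are needed. This happens for a fraction $2^{-n}$ of $\sS$, whatever the shape of $G$.
\end{remark}

The optimal actuators are built from windowed sines and cosines. Standard finite elements already give the optimal order. Let $\mathbb S_h$ be the space of restrictions to $G$ of the tensor-product cubic splines on the grid $h\Z^n$. For $m_0\in\mathbb N$, put
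\begin{equation}\label{eq.m}
m(t)=\max\big\{m_0,\lceil(T-t)^{-1}\rceil\big\},\qquad 0\le t<T.
\end{equation}

\begin{theorem}\label{thm.spline}
There is $\theta>0$, depending only on $G$, with the following property. For every $T>0$, all coefficients satisfying \eqref{eq.coef} and all sufficiently large $m_0$, the system \eqref{eq.plate} is exactly controllable with $V_1(t)=V_2(t)=\mathbb S_{\theta/m(t)}$.
\end{theorem}

The necessity of \eqref{eq.region} comes from a bound which is local in space and holds at almost every time near $T$. For $A\subset\R^{2n}$ and an open set $O\subset G$, let
\[
A^*=\{(x,v):(x,v)\in A\text{ and }(x,-v)\in A\},\qquad \sS_O=\sS\cap(O\times\R^n).
\]

\begin{theorem}\label{thm.lower}
Assume \eqref{eq.coef}, and suppose that \eqref{eq.plate} is exactly controllable with an actuator family $(V_1,V_2)$. Let $O\subset G$ be open and nonempty, and put $d_i(t,\omega)=\dim\{v|_O:v\in V_i(t,\omega)\}$. For every $\eta\in(0,1)$ there is $\delta>0$ such that, almost everywhere in $(T-\delta,T)\times\Omega$,
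\begin{equation}\label{eq.lower}
\min\{d_1,d_2\}\ge\frac{(1-\eta)|\sS_O^*|}{(4\pi(T-t))^n},\qquad
d_1+d_2\ge\frac{2(1-\eta)|\sS_O|}{(4\pi(T-t))^n}.
\end{equation}
\end{theorem}

\begin{remark}
Both measures in \eqref{eq.lower} are positive. Hence Theorem \ref{thm.lower} is a quantitative counterpart, in the energy space, of \cite[Theorem 1.4 (1), (2)]{LW}. It needs no time continuity of $a_3$ or $a_4$. It also shows that a bounded number of interior inputs never suffices, even if the actuators are moved in response to the noise. When all $a_j$ vanish, the same bounds hold for smoother targets and rougher controls; see Remark \ref{rk.rough}.
\end{remark}

Exact controllability is known for stochastic Schr\"odinger \cite{Lu13}, wave \cite{LZwave,LL}, beam \cite{YZ}, plate \cite{LW} and Maxwell \cite{SWY} equations. In these works the diffusion controls range over infinite-dimensional spaces. The recent lifting method of \cite{LWlift} assumes that the diffusion control operator has a bounded right inverse, and surjectivity is one of the necessary conditions in the finite-dimensional classification \cite[Theorem 3]{LWkalman}. We know of no earlier exact controllability theorem for a stochastic partial differential equation with square-integrable controls in which the diffusion control has finite rank at each time. Finite-dimensional controls in the \emph{drift} have been used for null controllability of the stochastic heat equation \cite{HLP}, which is a different problem.

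Several classical ideas enter our proofs. Extension to the whole space, combined with the local smoothing of the free flow, is the method of Littman and Taylor \cite{LT}. The compactness--uniqueness argument is familiar from \cite{BLR}. That frequencies of order $1/\tau$ govern control in time $\tau$ is known from Lebeau \cite{Lebeau} and Miller \cite{Miller}. Counting degrees of freedom by phase-space volume is in the spirit of Landau \cite{Landau}, and our frames are those of Daubechies, Grossmann and Meyer \cite{DGM}. From \cite{LW} we use the observability estimate, and only as a uniqueness theorem. The new ingredients are a decomposition which shares the slow waves between the two controls, a causal correction of unrestricted controls which allows random coefficients and the side effect $a_5g$, and a family of random targets which detects any missing actuator.

The paper has four further sections. Section \ref{sc.2} contains preliminary results, including controllability in $\cH$ with unrestricted interior controls. Section \ref{sc.3} constructs the actuators. In Section \ref{sc.4} we prove the sufficiency part of Theorem \ref{thm.main}, and Theorem \ref{thm.spline}. Section \ref{sc.5} proves Theorem \ref{thm.lower} and with it the necessity part.

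\section{Some preliminary results}\label{sc.2}

We write $\|\cdot\|_\Omega$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega;\cH)$, $L^2_\F(0,T;\cH)$ and $C_\F([0,T];L^2(\Omega;\cH))$, and $\|\cdot\|$ for operator norms. Constants $C$ may depend on $G$, $T$ and the coefficients.

Let $\cT$ be the set of pairs $(Y,F)\in C_\F([0,T];L^2(\Omega;\cH))\times L^2_\F(0,T;\cH)$ which satisfy \eqref{eq.sol} with $Y_0=Y(0)$. Let $\cT_V$ consist of those with $F\in V_1\times V_2$ almost everywhere. Both are closed subspaces. The boundary controls are recovered from $Y$ by taking traces. Therefore exact controllability with $(V_1,V_2)$ means that $(Y,F)\mapsto(Y(0),Y(T))$ maps $\cT_V$ onto $\cH\times L^2_{\mathcal F_T}(\Omega;\cH)$. In that case, by the open mapping theorem, one can choose a preimage of $(Y_0,Y_1)$ with
\begin{equation}\label{eq.cost}
\|Y\|_\infty+\|F\|_2\le C_V\big(|Y_0|_\cH+\|Y_1\|_\Omega\big).
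\end{equation}

Put $\bH^s=H^s(\R^n)\times H^{s-2}(\R^n)$, and fix an open ball $B\supset\overline G$. Let $\cR:\bH^2\to\cH$ be the restriction. Define a right inverse $\cE$ of $\cR$ by extending the second component by zero, and the first by Stein's operator followed by a cutoff in $C_0^\infty(B)$. The latter extension is bounded on all Sobolev spaces of nonnegative integer order, and we use it also to extend the coefficients. On each $\bH^s$, the operator $\cA$ generates the group
\[
S(t)=\begin{pmatrix}\cos(t\Delta)&\Delta^{-1}\sin(t\Delta)\\-\Delta\sin(t\Delta)&\cos(t\Delta)\end{pmatrix}.
\]
For $t\ne0$, the kernel $(4\pi it)^{-n/2}e^{i|x|^2/(4t)}$ of $e^{it\Delta}$ is smooth. Hence all four entries of $S(t)$ have smooth kernels, the upper right one by elliptic regularity. Consequently,
\begin{equation}\label{eq.smooth}
\psi S(t)\psi:\bH^0\to\bH^s\ \text{ is compact for all }s\in\R,\ t\ne0,\ \psi\in C_0^\infty(\R^n).
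\end{equation}

\begin{lemma}\label{lem.source}
For $P_1,P_2\in L^2_\F(0,T;\cH)$, there is $e\in C_\F([0,T];L^2(\Omega;\cH))$ with
\[
de=(\cA e+\cB e+P_1)\,dt+(\cC e+P_2)\,dW(t),\qquad e(0)=0,\qquad \|e\|_\infty\le C(\|P_1\|_2+\|P_2\|_2).
\]
\end{lemma}

\begin{proof}
The operators $\cB$ and $\cC$ are uniformly bounded on $\bH^2$. Take the mild solution in $\bH^2$ with sources $\cE P_1$ and $\cE P_2$, and restrict it to $G$.
\end{proof}

With $b=a_1-\operatorname{div}a_2-a_4a_5$, consider the equation
\begin{equation}\label{eq.adj}
dz=\hat z\,dt-a_5z\,dW(t),\qquad d\hat z+\Delta^2z\,dt=(bz-a_2\cdot\nabla z)\,dt.
\end{equation}
The next lemma is \cite[Theorem 1.5]{LW} for the domain $B$, in the case where the correction terms $Z$ and $\hat Z$ of the backward equation \cite[(1.2)]{LW} vanish.

\begin{lemma}[\cite{LW}]\label{lem.LW}
Every adapted solution $(z,\hat z)\in L^2\big(\Omega;C([0,T];(H^3(B)\cap H^2_0(B))\times H^1_0(B))\big)$ of \eqref{eq.adj} satisfies
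\[
\E\big(|z(T)|^2_{H^3(B)}+|\hat z(T)|^2_{H^1(B)}\big)\le C\,\E\int_0^T\!\!\int_{\partial B}\big(|\nabla\Delta z|^2+|\Delta z|^2\big)\,d\sigma\,dt.
\]
\end{lemma}

In particular, such a solution which vanishes near $\partial B$ has zero final datum. By uniqueness for the backward equation, it then vanishes identically.

\begin{proposition}\label{prop.full}
The system \eqref{eq.plate} is exactly controllable with $V_1=H^2(G)$ and $V_2=L^2(G)$.
\end{proposition}

\begin{proof}
Choose $\psi\in C_0^\infty(B)$ with $\psi=1$ on $G$, and let $\chi=1-\psi$.

\emph{Step 1. Reduction to an observability estimate.} For $U\in L^2_\F(0,T;\bH^2)$, the backward equation
\[
dY=\big[\cA Y+(\cB-\cD\cC)Y+\cD M+\chi U\big]dt+M\,dW(t),\qquad Y(T)=\cE Y_1,
\]
has a unique mild solution $(Y,M)\in C_\F([0,T];L^2(\Omega;\bH^2))\times L^2_\F(0,T;\bH^2)$; see \cite[Section 4.2]{LZbook}. Since $\chi=0$ on $G$, we have $(\cR Y,\cR(M-\cC Y))\in\cT$. By linearity, it is enough to show that $U\mapsto Y(0)$ is onto $\bH^2$ when $Y_1=0$.

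Identify the dual of $\bH^2$ with $\bH^0$ through $[Y,X]=\langle\hat y,z\rangle-\langle y,\hat z\rangle$, where $X=(z,\hat z)$. This pairing is invariant under $S(t)$. By \eqref{eq.coef}, the map $X\mapsto(-a_5z,0)$ is uniformly bounded on $\bH^s$ for $s=0,1,2,3$. The map $X\mapsto(0,bz-a_2\cdot\nabla z)$ is uniformly bounded from $\bH^s$ to $\bH^{s+1}$ for $s=0,1,2$. Hence \eqref{eq.adj}, posed on $\R^n$ with a deterministic initial datum $X_0$, is well posed in $\bH^s$ for $s=0,1,2,3$. It\^o's formula for $[S(-t)Y,S(-t)X]$ gives
\[
-[Y(0),X_0]=\E\int_0^T[U,\chi X]\,dt.
\]
Surjectivity therefore follows from the estimate
\begin{equation}\label{eq.obs}
|X_0|_{\bH^0}\le C|\chi X|_{L^2_\F(0,T;\bH^0)},\qquad X_0\in\bH^0.
\end{equation}
To prove it we use the mean $\bar X(t)=\E X(t)$, which satisfies
\begin{equation}\label{eq.mean}
\bar X(t)=S(t)X_0+\int_0^tS(t-s)q(s)\,ds,\qquad q=\big(0,\E(bz-a_2\cdot\nabla z)\big).
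\end{equation}

\emph{Step 2. If $\chi X=0$, then $X_0=0$.} By continuity, $X(t)=\psi X(t)$ for all $t$. Thus \eqref{eq.mean} yields
\[
X_0=\psi S(-T)\psi\bar X(T)-\psi\int_0^TS(-t)q(t)\,dt.
\]
If $X_0\in\bH^s$ with $s\in\{0,1,2\}$, then $q\in L^\infty(0,T;\bH^{s+1})$, and \eqref{eq.smooth} shows that $X_0\in\bH^{s+1}$. Hence $X_0\in\bH^3$ and $X\in L^2(\Omega;C([0,T];\bH^3))$. As $X$ is supported in $\supp\psi\subset B$, Lemma \ref{lem.LW} gives $X_0=0$.

\emph{Step 3. Proof of \eqref{eq.obs}.} Suppose that $|X_0^j|_{\bH^0}=1$ and $\chi X^j\to0$ in $L^2_\F(0,T;\bH^0)$. By Step 2, $X_0^j\rightharpoonup0$. For a.e.\ $t$, the corresponding $q^j(t)$ tend weakly to zero in $\bH^1$. They are uniformly bounded there and supported in $B$. Rellich's theorem and dominated convergence give $q^j\to0$ in $L^1(0,T;\bH^0)$, so that $\bar X^j(t)=S(t)X_0^j+o(1)$ in $\bH^0$.

Along a subsequence, $\chi\bar X^j(t)\to0$ for a.e.\ $t$. For two such times $t_1\ne t_2$,
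\[
\bar X^j(t_1)=\psi S(t_1-t_2)\psi\bar X^j(t_2)+o(1).
\]
The right side tends to zero by \eqref{eq.smooth}. Then $X_0^j\to0$ in $\bH^0$, a contradiction.
\end{proof}

We next introduce the wave packets. For $\eps\in\{\frac12,\frac14,\frac18,\dots\}$, put
\[
\eps'=(1+\eps)\eps,\qquad r=\sqrt n\,\eps.
\]
Choose a real $\phi\in C_0^\infty((-\eps'/2,\eps'/2)^n)$ such that $\sum_{p\in\eps\Z^n}\phi(x-p)^2=1$. It is supported in $\{|x|<r\}$. Set
\[
\phi_{p,k}(x)=\phi(x-p)e^{ik\cdot x},\qquad p,k\in\R^n.
\]

\begin{lemma}\label{lem.packet}
The following statements hold.
\begin{enumerate}[\rm(1)]
\item The functions $e_\gamma=(\eps')^{-n/2}\phi_{p,k}$, with $\gamma=(p,k)\in\eps\Z^n\times\frac{2\pi}{\eps'}\Z^n$, form a Parseval frame of $L^2(\R^n;\mathbb C)$. That is, $c_\gamma=\int u\,\overline{e_\gamma}\,dx$ satisfies $u=\sum c_\gamma e_\gamma$ and $|c|_{\ell^2}=|u|_{L^2}$. Moreover, $|\sum d_\gamma e_\gamma|_{L^2}\le|d|_{\ell^2}$ for every $d\in\ell^2$.
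\item The functions $\eps^{-n/2}\phi_{p,k}$, with $(p,k)\in\eps'\Z^n\times\frac{2\pi}{\eps}\Z^n$, are orthonormal.
\item For integers $j\ge0$ and $M\ge1$, for $s\in[0,1]$ and for $|x-p-2sk|\ge2r$,
\[
|\nabla^je^{is\Delta}\phi_{p,k}(x)|\le C_{\eps,j,M}(1+|k|)^j\,s^M\,|x-p-2sk|^{-M}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem.geom}
Let $\sK=\{(x,v):[x,x+v]\subset\overline G\}$. Then $|\sK|=|\sS|$ and $|\sK^*|=|\sS^*|=2^{-n}|\sS|$.
\end{lemma}

These two lemmas are elementary, and their proofs are in the appendix.

Finally, for a bounded set $A\subset\R^{2n}$, let $A^+$ be its closed $2r$-neighborhood and let $A^-=\{\xi:\dist(\xi,\R^{2n}\setminus A)>2r\}$. Let $\mathbb L\subset\R^{2n}$ be a rectangular lattice whose cell has volume $\upsilon$ and diameter at most $4r$. Tiling $\R^{2n}$ by cells centered at the lattice points, we obtain
\begin{equation}\label{eq.count}
|A^-|\le\upsilon\,\#(A\cap\mathbb L)\le|A^+|.
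\end{equation}

\section{A decomposition for the deterministic plate equation}\label{sc.3}

Our aim here is to split every state into an element of a finite-dimensional space and a part which can be almost removed through the boundary in time $1/m$, with its energy bounded uniformly in $m$. For finite-dimensional spaces $V_1^m\subset H^2(G)$ and $V_2^m\subset L^2(G)$, the precise property is the following.

\begin{condition}\label{cond}
There are a constant $C$ and, for all large integers $m$, bounded linear operators $\Pi_m$ and $\Lambda_m(s)$, $0\le s\le T$, on $\cH$ such that:
\begin{enumerate}[(1)]
\item $\Pi_m$ takes values in $V_1^m\times V_2^m$, and $\Lambda_m(0)=I-\Pi_m$;
\item for each $\zeta\in\cH$, the function $Y=\Lambda_m(\cdot)\zeta$ belongs to $C([0,T];\cH)$ and solves $Y'=\cA Y$ in $L^2(G)\times H^{-2}(G)$;
\item $\|\Lambda_m(s)\|\le C\big(\mathbf 1_{[0,1/m)}(s)+m^{-1/2}\big)$ for $0\le s\le T$.
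\end{enumerate}
\end{condition}

\begin{theorem}\label{thm.det}
Let $(\alpha,\beta)$ satisfy \eqref{eq.region}. There are finite-dimensional spaces $V_1^m,V_2^m\subset C^\infty(\overline G)$ which satisfy Condition \ref{cond} and
\begin{equation}\label{eq.dims}
\limsup_{m\to\infty}\frac{\dim V_1^m}{N(1/m)}\le\alpha,\qquad
\limsup_{m\to\infty}\frac{\dim V_2^m}{N(1/m)}\le\beta.
\end{equation}
\end{theorem}

\begin{proof}
The parameter $\eps$ is fixed until the last step. Constants $C$ are independent of $\eps$ and $m$, and constants $C_\eps$, $c_\eps$ are independent of $m$. We use the real-linear isomorphism
\[
J:\bH^2\to L^2(\R^n;\mathbb C),\qquad J(y,\hat y)=(1-\Delta)y+i\hat y.
\]
Since $J\cA Y-i\Delta JY=\hat y-i\Delta y$, Duhamel's formula gives
\begin{equation}\label{eq.J}
|S(s)J^{-1}u-J^{-1}e^{is\Delta}u|_{\bH^2}\le Cs|u|_{L^2},\qquad0\le s\le1.
\end{equation}

\emph{Step 1. Counting the slow packets.} Let $\Xi=\{0,\eps,2\eps,\dots,1\}$ and
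\[
\sK_\eps=\{(x,v):\dist(x+\sigma v,G)\le3r\text{ for all }\sigma\in\Xi\}.
\]
As $\eps\downarrow0$, the compact sets $\sK_\eps$ and $\sK_\eps^*$ decrease to $\sK$ and $\sK^*$, and so do $(\sK_\eps)^+$ and $(\sK_\eps^*)^+$. By Lemma \ref{lem.geom}, their measures tend to $|\sS|$ and $2^{-n}|\sS|$.

Let $\mathcal Z$ be the set of indices $\gamma=(p,k)$ in Lemma \ref{lem.packet}(1) with $\dist(p,B)\le r$. It involves finitely many $p$. Write $\bar\gamma=(p,-k)$, so that $e_{\bar\gamma}=\overline{e_\gamma}$. Define
\[
\cI=\{(p,k)\in\mathcal Z:(p,2k/m)\in\sK_\eps\ \text{ or }\ |k|\le\sqrt m\},\qquad \cI_0=\{\gamma\in\cI:\bar\gamma\in\cI\}.
\]
At most $C_\eps m^{n/2}$ indices in $\mathcal Z$ have $|k|\le\sqrt m$. The points $(p,2k/m)$ lie in a lattice with cell volume $(4\pi/m)^n(1+\eps)^{-n}$, to which \eqref{eq.count} applies for large $m$. Hence there are $\eta_\eps>0$, tending to zero with $\eps$, such that for $m\ge m_\eps$ and $N=N(1/m)$,
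\begin{equation}\label{eq.I}
\#\cI\le(1+\eta_\eps)N,\qquad\#\cI_0\le(2^{-n}+\eta_\eps)N.
\end{equation}

\emph{Step 2. Sharing them between the two controls.} Split $\cI\setminus\cI_0$ into disjoint sets $\cI_1$ and $\cI_2$, with $\#\cI_1$ as large as possible subject to
\begin{equation}\label{eq.d1}
\#\cI_0+2\#\cI_1\le(\alpha+\eta_\eps)N.
\end{equation}
The empty set is allowed as $\cI_1$ because $\alpha\ge2^{-n}$. We claim that
\begin{equation}\label{eq.d2}
\#\cI_0+2\#\cI_2\le(\beta+\eta_\eps)N+2.
\end{equation}
If $\cI_2=\emptyset$, this follows from $\beta\ge2^{-n}$. Otherwise, by maximality, the left side of \eqref{eq.d1} exceeds $(\alpha+\eta_\eps)N-2$. The left sides of \eqref{eq.d1} and \eqref{eq.d2} add up to $2\#\cI$. So \eqref{eq.d2} follows from \eqref{eq.I} and $2-\alpha\le\beta$.

For $i=1,2$, let $U_i$ be the real span of $\re e_\gamma$ and $\im e_\gamma$, $\gamma\in\cI_0\cup\cI_i$. The set $\cI_0$ is invariant under $\gamma\mapsto\bar\gamma$, and therefore $\dim U_i\le\#\cI_0+2\#\cI_i$. Put
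\[
V_1^m=\{((1-\Delta)^{-1}u)|_G:u\in U_1\},\qquad V_2^m=\{u|_G:u\in U_2\},
\]
where the inverse is taken on $\R^n$. These are subspaces of $C^\infty(\overline G)$.

Let $\zeta\in\cH$. The function $u=J\cE\zeta$ is supported in $B$, so its frame expansion is $u=\sum_{\gamma\in\mathcal Z}c_\gamma e_\gamma$, with $|c|_{\ell^2}\le C|\zeta|_\cH$. Define
\begin{equation}\label{eq.Pi}
u^\flat=\sum_{\gamma\in\cI_0}c_\gamma e_\gamma+\sum_{\gamma\in\cI_1}\big(c_\gamma e_\gamma+\overline{c_\gamma}\,e_{\bar\gamma}\big)+\sum_{\gamma\in\cI_2}\big(c_\gamma e_\gamma-\overline{c_\gamma}\,e_{\bar\gamma}\big),
\qquad\Pi_m\zeta=\cR J^{-1}u^\flat.
\end{equation}
The second sum is real and the third is purely imaginary. Thus $\re u^\flat\in U_1$ and $\im u^\flat\in U_2$, which means that $\Pi_m\zeta\in V_1^m\times V_2^m$. For $\gamma\in\cI_1\cup\cI_2$ we have $\bar\gamma\notin\cI$. It follows that
\begin{equation}\label{eq.rest}
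u-u^\flat=\sum_{\gamma\in\mathcal Z\setminus\cI}d_\gamma e_\gamma,\qquad|d|_{\ell^2}\le2|c|_{\ell^2}\le C|\zeta|_\cH,
\end{equation}
where $d_\gamma$ equals $c_\gamma-\overline{c_{\bar\gamma}}$ if $\bar\gamma\in\cI_1$, equals $c_\gamma+\overline{c_{\bar\gamma}}$ if $\bar\gamma\in\cI_2$, and equals $c_\gamma$ otherwise.

\emph{Step 3. The other packets leave $G$.} For $\gamma=(p,k)\in\mathcal Z\setminus\cI$, let $\sigma(\gamma)$ be the least $\sigma\in\Xi$ with $\dist(p+2\sigma k/m,G)>3r$. For $\sigma\in\Xi$, set
\[
u_\sigma=\sum_{\sigma(\gamma)=\sigma}d_\gamma e_\gamma,\qquad s_\sigma=\sigma/m,\qquad\zeta_\sigma=\cR S(s_\sigma)J^{-1}u_\sigma.
\]
We shall prove that
\begin{equation}\label{eq.exit}
\sum_{\sigma\in\Xi}|\zeta_\sigma|_\cH\le C_\eps m^{-1}|\zeta|_\cH.
\end{equation}
Let $G_r=\{x:\dist(x,G)<r\}$ and $w=e^{is_\sigma\Delta}u_\sigma$. By \eqref{eq.J} and interior regularity for $1-\Delta$,
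\begin{equation}\label{eq.ell}
|\zeta_\sigma|_\cH\le Cm^{-1}|d|_{\ell^2}+C_\eps\big(|w|_{L^2(G_r)}+|w|_{H^{-2}(\R^n)}\big).
\end{equation}
If $x\in G_r$ and $\sigma(\gamma)=\sigma$, then $|x-p-2s_\sigma k|\ge2r$. For $\sigma=0$, this shows that $w=0$ in $G_r$. For $\sigma\ge\eps$ we also have $|x-p-2s_\sigma k|\ge2\eps|k|/m-C$, and hence $|x-p-2s_\sigma k|\ge c_\eps(1+|k|/m)$. The Cauchy--Schwarz inequality and Lemma \ref{lem.packet}(3), with $j=0$ and $M=n+1$, give
\[
|w|^2_{L^2(G_r)}\le C_\eps|d|^2_{\ell^2}\,m^{-2n-2}\sum_{(p,k)\in\mathcal Z}(1+|k|/m)^{-2n-2}\le C_\eps m^{-2}|d|^2_{\ell^2}.
\]
Next, for $\varphi\in H^2(\R^n;\mathbb C)$, Parseval's identity for the functions $\Delta(\phi(\cdot-p)\varphi)$ yields
\[
\sum_{\gamma\in\mathcal Z}|k|^4\Big|\int\varphi\,\overline{e_\gamma}\,dx\Big|^2\le C_\eps|\varphi|^2_{H^2}.
\]
Since $|k|^2>m$ outside $\cI$, duality gives $|w|_{H^{-2}}=|u_\sigma|_{H^{-2}}\le C_\eps m^{-1}|d|_{\ell^2}$. Inserting these bounds in \eqref{eq.ell} and using \eqref{eq.rest}, we obtain \eqref{eq.exit}.

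\emph{Step 4. Definition of $\Lambda_m$.} A packet may re-enter a nonconvex domain. We prevent this by discarding, at time $s_\sigma$, the part of the corresponding wave which lies outside $G$:
\[
\Lambda_m(s)\zeta=\cR S(s)J^{-1}\sum_{s_\sigma>s}u_\sigma+\sum_{s_\sigma\le s}\cR S(s-s_\sigma)\cE\zeta_\sigma.
\]
The contribution of each $\sigma$ is continuous at $s_\sigma$ because $\cR\cE=I$. It solves $Y'=\cA Y$ in $G$ before and after that time. Also $\Lambda_m(0)\zeta=\cR J^{-1}(u-u^\flat)=\zeta-\Pi_m\zeta$. This proves (1) and (2) of Condition \ref{cond}.

The first sum is empty for $s\ge1/m$. By Lemma \ref{lem.packet}(1), its $L^2$ norm never exceeds $|d|_{\ell^2}$. Together with \eqref{eq.exit}, this gives
\begin{equation}\label{eq.Lambda}
\|\Lambda_m(s)\|\le C\big(\mathbf 1_{[0,1/m)}(s)+C_\eps m^{-1}\big),\qquad0\le s\le T.
\end{equation}
Finally, let $\eps=\eps(m)$ tend to zero so slowly that $m\ge m_\eps$ and $C_\eps\le m^{1/2}$ for large $m$. Then \eqref{eq.Lambda} gives (3) of Condition \ref{cond}, and \eqref{eq.d1}--\eqref{eq.d2} give \eqref{eq.dims}.
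\end{proof}

\section{Proof of the controllability results}\label{sc.4}

\begin{proposition}\label{prop.transfer}
Let the finite-dimensional spaces $V_1^m$, $V_2^m$ satisfy Condition \ref{cond}. If $m_0$ in \eqref{eq.m} is large enough, then \eqref{eq.plate} is exactly controllable with $V_i(t)=V_i^{m(t)}$, $i=1,2$.
\end{proposition}

\begin{proof}
We use a second large integer $m_1$. All constants $C$ below are independent of $m_0$ and $m_1$. By Condition \ref{cond},
\begin{equation}\label{eq.L2}
\|\Pi_m\|+\sup_s\|\Lambda_m(s)\|\le C,\qquad
\int_0^T\|\Lambda_m(s)\|^2ds+\sup_{s\ge1/m}\|\Lambda_m(s)\|^2\le\frac Cm.
\end{equation}

\emph{Step 1. The side effect.} We claim that, for fixed $m_1$,
\begin{equation}\label{eq.side}
\kappa(m_0,m_1):=\sup_{m\ge m_0}\ \operatorname*{ess\,sup}_{(t,\omega)}\|\Pi_{m_1}\cD(t,\omega)\Lambda_m(0)\|\longrightarrow0\quad\text{as }m_0\to\infty.
\end{equation}
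Let $|\zeta|_\cH\le1$ and $(\ell,\hat\ell)=\Lambda_m(\cdot)\zeta$. For $\rho\in C_0^\infty(G)$,
\[
|\langle\hat\ell(0),\rho\rangle|\le|\langle\hat\ell(1/m),\rho\rangle|+\int_0^{1/m}|\langle\Delta\ell(s),\Delta\rho\rangle|\,ds\le Cm^{-1/2}|\rho|_{H^2(G)}.
\]
Since $|\hat\ell(0)|_{L^2(G)}\le C$, it follows by density that $\langle\hat\ell(0),\rho\rangle\to0$ as $m\to\infty$, uniformly in $\zeta$ and for $\rho$ in any compact subset of $L^2(G)$.

The finite rank operator $\Pi_{m_1}$ satisfies $\Pi_{m_1}(0,q)=\sum_j\langle q,\rho_j\rangle\zeta_j$, with finitely many $\rho_j\in L^2(G)$ and $\zeta_j\in\cH$. Therefore
\[
\Pi_{m_1}\cD\Lambda_m(0)\zeta=\sum_j\langle\hat\ell(0),a_5\rho_j\rangle\zeta_j.
\]
By \eqref{eq.coef} and the Arzel\`a--Ascoli theorem, the functions $a_5(t,\omega)\rho_j$ lie in a fixed compact subset of $L^2(G)$ for a.e.\ $(t,\omega)$. This proves \eqref{eq.side}.

\emph{Step 2. Correction of an unrestricted control.} Let $Y_0\in\cH$ and $Y_1\in L^2_{\mathcal F_T}(\Omega;\cH)$, and put $K=|Y_0|_\cH+\|Y_1\|_\Omega$. Proposition \ref{prop.full} and \eqref{eq.cost} give $(\tilde Y,\tilde F)\in\cT$ with
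\[
\tilde Y(0)=Y_0,\qquad\tilde Y(T)=Y_1,\qquad\|\tilde Y\|_\infty+\|\tilde F\|_2\le CK.
\]
Set $F(t)=\Pi_{m(t)}\tilde F(t)$ and $\Theta(t)=\tilde F(t)-F(t)=\Lambda_{m(t)}(0)\tilde F(t)$. Let $w=w_1+w_2$, where
\[
w_1(t)=\int_0^t\Lambda_{m(s)}(t-s)\tilde F(s)\,dW(s),\qquad
w_2(t)=\int_0^t\Lambda_{m_1}(t-s)\cD(s)\Theta(s)\,ds.
\]
These processes are adapted. By It\^o's isometry and dominated convergence, they are mean-square continuous in $\cH$, and $\|w\|_\infty\le CK$. Parts (1) and (2) of Condition \ref{cond}, with the ordinary and the stochastic Fubini theorems in $L^2(G)\times H^{-2}(G)$, give
\begin{equation}\label{eq.w}
dw=\big(\cA w+\cD\Theta-\Pi_{m_1}\cD\Theta\big)dt+\Theta\,dW(t),\qquad w(0)=0.
\end{equation}
By \eqref{eq.m}, we have $T-s\ge1/m(s)$ and $m(s)\ge m_0$. Hence \eqref{eq.L2} yields
\begin{equation}\label{eq.w1}
\|w_1(T)\|_\Omega^2+\|w_1\|_2^2\le\int_0^T\Big(\|\Lambda_{m(s)}(T-s)\|^2+\int_0^T\|\Lambda_{m(s)}(t)\|^2dt\Big)\E|\tilde F(s)|_\cH^2\,ds\le\frac{CK^2}{m_0}.
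\end{equation}
By \eqref{eq.L2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.w2}
\|w_2\|_\infty\le Cm_1^{-1/2}K.
\end{equation}

Let $e$ be given by Lemma \ref{lem.source} with $P_1=\cB w+\Pi_{m_1}\cD\Theta$ and $P_2=\cC w$. Adding its equation to \eqref{eq.w}, we find
\[
d(w+e)=\big[(\cA+\cB)(w+e)+\cD\Theta\big]dt+\big[\cC(w+e)+\Theta\big]dW(t).
\]
Thus $(w+e,\Theta)\in\cT$. The process $Y=\tilde Y-w-e$ therefore satisfies $(Y,F)\in\cT_V$ and $Y(0)=Y_0$, and $\|Y\|_\infty+\|F\|_2\le CK$. Moreover, by \eqref{eq.w1}, \eqref{eq.w2} and Lemma \ref{lem.source},
\[
\|Y(T)-Y_1\|_\Omega\le\|w(T)\|_\Omega+\|e\|_\infty\le C\big(m_0^{-1/2}+m_1^{-1/2}+\kappa(m_0,m_1)\big)K.
\]
Fix first $m_1$ and then, using \eqref{eq.side}, any $m_0$ so large that the right side is at most $K/2$. These choices do not depend on $Y_0$ or $Y_1$.

\emph{Step 3. Iteration.} Apply Step 2 to the data $(0,Y_1-Y(T))$, and continue in the same way with each new terminal error. The errors decrease geometrically. So the sum of the resulting pairs converges in the Banach space $\cT_V$, and its endpoints are $Y_0$ and $Y_1$.
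\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}, {\rm(ii)}$\Rightarrow${\rm(i)}]
Apply Proposition \ref{prop.transfer} to the spaces of Theorem \ref{thm.det}. Since $(T-t)m(t)\to1$, we have $N(1/m(t))/N(T-t)\to1$ as $t\uparrow T$. Hence \eqref{eq.dims} gives (i). The family is deterministic, consists of finite-dimensional spaces of smooth functions, and changes only finitely often on each compact subinterval of $[0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.spline}]
Take $\Pi_m$ and $\Lambda_m$ from the proof of Theorem \ref{thm.det}, with $\alpha=\beta=1$ and with $\eps=1/2$ kept fixed. They satisfy Condition \ref{cond} by \eqref{eq.Lambda}. Since $|k|\le Cm$ on $\cI$, we have $|\sum_{\cI}b_\gamma e_\gamma|_{H^1}\le Cm|b|_{\ell^2}$ for every sequence $(b_\gamma)$. By duality and \eqref{eq.Pi},
\begin{equation}\label{eq.inverse}
|\Pi_m\zeta|_\cH\le C\Big(\sum_{\gamma\in\cI}|c_\gamma|^2\Big)^{1/2}\le Cm\,|J\cE\zeta|_{H^{-1}(\R^n)}.
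\end{equation}
For $0<h\le1$, extension followed by a standard spline quasi-interpolant (see \cite{Schumaker}) gives a linear map $Q_h:H^1(G)\to\mathbb S_h$ with
\[
|Q_hy|_{H^2(G)}\le C|y|_{H^2(G)},\qquad|y-Q_hy|_{H^{j}(G)}\le Ch|y|_{H^{j+1}(G)}\quad(j=0,1).
\]
Let $\pi_h$ be the orthogonal projection of $L^2(G)$ onto $\mathbb S_h$. Then, for $\varphi\in H^1(G)$,
\[
|\langle\hat y-\pi_h\hat y,\varphi\rangle|=|\langle\hat y-\pi_h\hat y,\varphi-Q_h\varphi\rangle|\le Ch|\hat y|_{L^2(G)}|\varphi|_{H^1(G)}.
\]
Take $h=\theta/m$ and $P_m(y,\hat y)=(Q_hy,\pi_h\hat y)$. We obtain $\|P_m\|\le C$ and $|J\cE(I-P_m)\zeta|_{H^{-1}}\le Ch|\zeta|_\cH$. By \eqref{eq.inverse}, the operator $K_m=\Pi_m(I-P_m)$ has norm at most $C\theta$, where $C$ depends only on $G$. Choose $\theta\le1$ with $C\theta\le1/2$. Because $I-K_m=P_m+(I-\Pi_m)(I-P_m)$, the operators
\[
\Pi_m'=P_m(I-K_m)^{-1},\qquad\Lambda_m'(s)=\Lambda_m(s)(I-P_m)(I-K_m)^{-1}
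\]
satisfy Condition \ref{cond} for $V_1^m=V_2^m=\mathbb S_{\theta/m}$. Proposition \ref{prop.transfer} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm.lower}}\label{sc.5}

In this section, $L^2(G;\mathbb C)$ is regarded as a real Hilbert space with $(u,u')=\re\int_Gu\,\overline{u'}\,dx$. Put $J_0(y,\hat y)=-\Delta y+i\hat y$, so that $J_0\cA=i\Delta J_0$. For $(Y,F)\in\cT$, the process $u=J_0Y$ satisfies
\begin{equation}\label{eq.u}
du=\big[i\Delta u+J_0(\cB Y+\cD F)\big]dt+J_0(\cC Y+F)\,dW(t)\quad\text{in }H^{-2}(G;\mathbb C).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
\emph{Step 1. Waves which stay away from the boundary.} Define
\begin{align*}
\sU_\eps&=\{(x,v):\dist(x,\R^n\setminus O)>r,\ \dist([x,x+v],\R^n\setminus G)>3r\},\\
\cJ_\tau&=\big\{(p,k)\in\eps'\Z^n\times\tfrac{2\pi}{\eps}\Z^n:(p,2\tau k)\in\sU_\eps\big\},\qquad\tau>0.
\end{align*}
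Every compact subset of the open set $\sS_O$ lies in $(\sU_\eps)^-$ for small $\eps$. Likewise, every compact subset of $\sS_O^*$ lies in $(\sU_\eps^*)^-$ for small $\eps$. The points $(p,2\tau k)$ form a lattice with cell volume $(4\pi\tau)^n(1+\eps)^n$. By \eqref{eq.count}, we can fix $\eps$ so that, for all small $\tau$,
\begin{equation}\label{eq.Jcount}
\#\cJ_\tau\ge\frac{(1-\eta)|\sS_O|}{(4\pi\tau)^n},\qquad\#\cJ_\tau^*\ge\frac{(1-\eta)|\sS_O^*|}{(4\pi\tau)^n}.
\end{equation}
From now on, constants may depend on $\eps$ and on the constant $C_V$ in \eqref{eq.cost}.

Let $\mathbb X_\tau\subset C_0^\infty(O;\mathbb C)$ be the complex span of the $\phi_{p,k}$ with $(p,k)\in\cJ_\tau$. Let $D=\{x\in\R^n:\dist(x,\R^n\setminus G)<r\}$. For $(p,k)\in\cJ_\tau$, $0\le s\le\tau\le1$ and $x\in D$, we have $|x-p-2sk|\ge2r$. Furthermore, $|k|\le C/\tau$ and $\#\cJ_\tau\le C\tau^{-n}$. Parts (2) and (3) of Lemma \ref{lem.packet} therefore imply that, for all $j$ and $M$,
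\begin{equation}\label{eq.quasi}
|e^{is\Delta}\Phi|_{H^j(D)}\le C_{j,M}\,\tau^M|\Phi|_{L^2},\qquad\Phi\in\mathbb X_\tau,\quad0\le s\le\tau\le1.
\end{equation}

\emph{Step 2. Near $T$, none of these waves is orthogonal to the actuators.} Put
\[
\mathcal N(t,\omega)=\{\Phi\in\mathbb X_{T-t}:(J_0F,\Phi)=0\text{ for all }F\in V_1(t,\omega)\times V_2(t,\omega)\}.
\]
For $0<\delta<\min\{1,T\}$, let
\[
A=\{(t,\omega):\delta/2<T-t\le\delta,\ \mathcal N(t,\omega)\ne\{0\}\},\qquad\mu=(dt\otimes\mathbb P)(A).
\]
On this time interval, $\cJ_{T-t}$ takes finitely many values, each on a Borel set. On each such set, $\mathcal N$ is the kernel of an $\F$-measurable symmetric matrix. This is the matrix of the quadratic form $|P(t,\omega)J_0^*\Phi|_\cH^2$, where $P$ is the orthogonal projection onto $V_1\times V_2$. Hence $A\in\F$, and there is an $\F$-measurable process $\Phi$ which vanishes off $A$ and is a unit vector of $\mathcal N(t,\omega)$ on $A$. We show that $\mu=0$ for all small $\delta$.

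Choose $\vartheta\in C_0^\infty(G)$ with $0\le\vartheta\le1$ and $\supp(1-\vartheta)\subset D$. Set
\[
\tilde X(t)=\int_0^te^{i(t-s)\Delta}\Phi(s)\,dW(s),\qquad X=\vartheta\tilde X.
\]
Then $X$ is an It\^o process in every $H_0^j(G;\mathbb C)$, it vanishes for $t\le T-\delta$, and
\begin{equation}\label{eq.X}
dX=(i\Delta X+\varrho)\,dt+\Phi\,dW(t),\qquad\varrho=-i\big(2\nabla\vartheta\cdot\nabla\tilde X+(\Delta\vartheta)\tilde X\big).
\end{equation}
It\^o's isometry gives $\E|X(t)|_{L^2}^2\le\E|\tilde X(T)|_{L^2}^2=\mu$. Combined with \eqref{eq.quasi}, it also gives $\E|\tilde X(t)|^2_{H^j(D)}\le C_{j,M}\delta^{2M}\mu$. Consequently, for small $\delta$,
\begin{equation}\label{eq.Xest}
\E|X(T)|_{L^2}^2\ge\mu/2,\qquad\sup_t\E|\varrho(t)|^2_{H^j}\le C_{j,M}\,\delta^{2M}\mu.
\end{equation}

Let $y_1\in H^1_0(B)$ solve $-\Delta y_1=\re X(T)$ in $B$, and take as target $Y_1=(y_1|_G,\im X(T))$. Then $J_0Y_1=X(T)$ and $\|Y_1\|_\Omega\le C\sqrt\mu$. By the assumption and \eqref{eq.cost}, there is $(Y,F)\in\cT_V$ with
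\[
Y(0)=0,\qquad Y(T)=Y_1,\qquad\|Y\|_\infty+\|F\|_2\le C\sqrt\mu.
\]
Apply It\^o's formula to the pairing of \eqref{eq.u} with \eqref{eq.X}. The terms containing $i\Delta$ cancel, and $(J_0F,\Phi)=0$ by the choice of $\Phi$. What remains is
\begin{equation}\label{eq.ito}
\E|X(T)|_{L^2}^2=\E\int_{T-\delta}^T\Big[\big(J_0(\cB Y+\cD F),X\big)+(J_0Y,\varrho)+(J_0\cC Y,\Phi)\Big]dt.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq.Xest}, the three terms on the right are at most
\[
C(\|Y\|_2+\|F\|_2)\sqrt{\delta\mu},\qquad C\delta\|Y\|_\infty\sqrt\mu,\qquad C\sqrt\delta\,\|Y\|_\infty\sqrt\mu,
\]
respectively. Thus $\mu/2\le C\sqrt\delta\,\mu$, with $C$ independent of $\delta$. It follows that $\mu=0$ for every $\delta$ below some $\delta_0>0$. Hence $\mathcal N=\{0\}$ almost everywhere in $(T-\delta_0,T)\times\Omega$.

\emph{Step 3. Counting dimensions.} Fix $(t,\omega)$ with $\mathcal N(t,\omega)=\{0\}$, and let $\tau=T-t$. For $\Phi\in\mathbb X_\tau$,
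\[
(J_0(f,g),\Phi)=\int_O\big(-\Delta f\,\re\Phi+g\,\im\Phi\big)dx.
\]
So $\mathcal N$ is defined by at most $d_1$ real linear conditions on $\re\Phi$ and at most $d_2$ on $\im\Phi$. By Lemma \ref{lem.packet}(2), $\mathbb X_\tau$ has real dimension $2\#\cJ_\tau$. Therefore $d_1+d_2\ge2\#\cJ_\tau$.

The span of the packets indexed by $\cJ_\tau^*$ is invariant under complex conjugation. Its real-valued elements form a space of real dimension $\#\cJ_\tau^*$, and they satisfy the conditions on $\im\Phi$ automatically. Therefore $d_1\ge\#\cJ_\tau^*$. The purely imaginary elements give $d_2\ge\#\cJ_\tau^*$ in the same way. Now \eqref{eq.lower} follows from \eqref{eq.Jcount}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}, {\rm(i)}$\Rightarrow${\rm(ii)}]
Apply Theorem \ref{thm.lower} with $O=G$. By Lemma \ref{lem.geom}, the two lower bounds in \eqref{eq.lower} are $(1-\eta)2^{-n}N(T-t)$ and $2(1-\eta)N(T-t)$. By Fubini's theorem, almost surely they hold along a sequence $t\uparrow T$. Hence $\min\{\alpha,\beta\}\ge(1-\eta)2^{-n}$ and $\alpha+\beta\ge2(1-\eta)$. Letting $\eta\to0$ gives \eqref{eq.region}.
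\end{proof}

\begin{remark}\label{rk.rough}
If $a_1,\dots,a_5$ vanish, the lower bounds do not depend on the choice of the energy space. Fix $j\in\mathbb N$. Allow the state, the interior controls and the actuator spaces to lie in $H^{-j}(G)^2$, with \eqref{eq.sol} understood in the sense of distributions in $G$. Assume only that all targets in $L^2_{\mathcal F_T}(\Omega;H^j(G)^2)$ can be reached from zero. Then \eqref{eq.lower} still holds. Indeed, the target in Step 2 has norm at most $C\delta^{-j}\sqrt\mu$ in that space, because $|k|\le C/\delta$. By the open mapping theorem, the state can be chosen to obey the same bound in $C_\F([0,T];L^2(\Omega;H^{-j}(G)^2))$. Only the term $(J_0Y,\varrho)$ is present in \eqref{eq.ito}, and by \eqref{eq.Xest} it contributes at most $C_M\delta^{M-j}\mu$ for every $M$. Hence $\mu=0$ for small $\delta$, and Step 3 is unchanged.
\end{remark}

\appendix

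\section{Proofs of Lemmas \ref{lem.packet} and \ref{lem.geom}}

\begin{proof}[Proof of Lemma \ref{lem.packet}]
(1) The function $\phi(\cdot-p)u$ is supported in a cube of side $\eps'$. Parseval's identity on this cube gives $\sum_k|c_{(p,k)}|^2=|\phi(\cdot-p)u|^2_{L^2}$. Summing over $p$ shows that $u\mapsto c$ is an isometry. Its adjoint $d\mapsto\sum d_\gamma e_\gamma$ is therefore a contraction and a left inverse.

(2) Packets with different $p\in\eps'\Z^n$ have disjoint supports. For $k\in\frac{2\pi}\eps\Z^n$, the function $e^{ik\cdot x}$ is $\eps\Z^n$-periodic, and the periodization of $\phi^2$ is $1$. Hence
\[
\int_{\R^n}\phi(x-p)^2e^{ik\cdot x}dx=\int_{(0,\eps)^n}e^{ik\cdot x}dx,
\]
which is $\eps^n$ for $k=0$ and zero otherwise.

(3) We have $e^{is\Delta}\phi_{p,k}(x)=e^{ik\cdot x-is|k|^2}(e^{is\Delta}\phi)(x-p-2sk)$. By Leibniz's rule, it is enough to show that $|e^{is\Delta}\varphi(x)|\le Cs^M|x|^{-M}$ for $|x|\ge2r$, when $\varphi$ is $\phi$ or one of its derivatives. For $s=0$ the left side vanishes. For $s>0$,
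\[
e^{is\Delta}\varphi(x)=(4\pi is)^{-n/2}\int e^{i|x-x'|^2/(4s)}\varphi(x')\,dx',
\]
and $|x-x'|\ge|x|/2\ge r$ on the support of $\varphi$. The exponential is unchanged by the operator $-2is|x'-x|^{-2}(x'-x)\cdot\nabla_{x'}$. Each integration by parts with this operator gains a factor $Cs/|x|$, and $M+n$ of them give the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.geom}]
Let $(x,v)\in\sK\setminus\sS$. The pairs with $x\in\Gamma$ or $x+v\in\Gamma$ form a null set. For any other pair, the segment stays in $\overline G$ and meets $\Gamma$ at a point $p=x+\sigma v$ with $0<\sigma<1$. Thus $v$ is tangent to $\Gamma$ at $p$. These pairs lie in the image of the $C^1$ map
\[
T\Gamma\times\R\ni(p,v,\sigma)\mapsto(p-\sigma v,v)\in\R^{2n},
\]
where $T\Gamma$ is the tangent bundle. Its domain has dimension $2n-1$, so its image is a null set. Hence $|\sK|=|\sS|$.

The linear map $(x,v)\mapsto(x-v,2v)$ has determinant $2^n$. It sends $\sS^*$ onto $\sS$ and $\sK^*$ onto $\sK$. This gives the remaining identities.
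\end{proof}

\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{DGM} I. Daubechies, A. Grossmann and Y. Meyer, Painless nonorthogonal expansions, \emph{J. Math. Phys.} 27 (1986), 1271--1283.

\bibitem{HLP} V. Hern\'andez-Santamar\'ia, K. Le Balc'h and L. Peralta, Stability for the stochastic heat equation with multiplicative noise via finite-dimensional feedback, arXiv:2604.08683.

\bibitem{Landau} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{Lebeau} G. Lebeau, Contr\^ole de l'\'equation de Schr\"odinger, \emph{J. Math. Pures Appl.} 71 (1992), 267--291.

\bibitem{LL} Z. Liao and Q. L\"u, Exact controllability for a refined stochastic wave equation, arXiv:2211.15038.

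\bibitem{LT} W. Littman and S. W. Taylor, Smoothing evolution equations and boundary control theory, \emph{J. Anal. Math.} 59 (1992), 117--131.

\bibitem{Lu13} Q. L\"u, Exact controllability for stochastic Schr\"odinger equations, \emph{J. Differential Equations} 255 (2013), 2484--2504.

\bibitem{LW} Q. L\"u and Y. Wang, Exact controllability for a refined stochastic plate equation, arXiv:2211.16730.

\bibitem{LWkalman} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{LWlift} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.

\bibitem{LZwave} Q. L\"u and X. Zhang, Exact controllability for a refined stochastic wave equation, arXiv:1901.06074.

\bibitem{LZbook} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, Cham, 2021.

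\bibitem{Miller} L. Miller, How violent are fast controls for Schr\"odinger and plate vibrations?, \emph{Arch. Ration. Mech. Anal.} 172 (2004), 429--456.

\bibitem{Peng} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{Schumaker} L. L. Schumaker, \emph{Spline Functions: Basic Theory}, 3rd ed., Cambridge University Press, Cambridge, 2007.

\bibitem{SWY} L. Sun, X. Wang and Y. Yu, Exact controllability of the stochastic Maxwell equation: theory and numerical simulation, arXiv:2605.25932.

\bibitem{YZ} Y. Yu and J.-F. Zhang, Carleman estimates of refined stochastic beam equations and applications, \emph{SIAM J. Control Optim.} 60 (2022), 2947--2970.

\end{thebibliography}

\end{document}
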